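# Duopoly Investment Problems with Fixed Adjustment Costs: When Does an Equilibrium Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two firms that raise their own market positions through investments with fixed and proportional costs. The horizon is infinite, and the shocks are additive, square-integrable Lévy shocks with a non-degenerate Brownian part. Profits have bounded second derivatives and are uniformly concave in the firm's own position. They share an interaction term, with weights $\gamma_1$ and $\gamma_2$, whose cross derivative is bounded away from zero. Under the usual stability bound on $\gamma_1\gamma_2$, we prove that a Nash equilibrium in pure open-loop impulse controls exists if and only if $\gamma_1\gamma_2\ge0$. When the weights have opposite signs, however small they and the fixed costs may be, no initial state admits $\varepsilon$-equilibria for small $\varepsilon$. Private randomisation restores equilibrium. The proof rests on two results for the associated zero-sum game. In feedback strategies, that game has a saddle point of $(s,S)$ rules whose levels depend on the rival's position. In open-loop controls it has no value: at every state, the feedback value lies strictly between the lower and upper values.

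**Keywords:** *Impulse control, stochastic differential games, duopoly, open-loop equilibrium, $(s,S)$ policy, $K$-convexity, Lévy process.*

## 1 Introduction

An advertising campaign or a new plant has a set-up cost. Firms therefore invest in lumps, and competition between two of them is a stochastic game of impulse control. Mguni [Mg] formulated this duopoly for jump-diffusions and stated verification theorems for it. That paper proposes an equilibrium in which each firm restores its market position to a constant level $S$ whenever it falls to a constant level $s$.

The firms in [Mg] interact through a common term with weights $\gamma_1,\gamma_2$. The proposed solution, however, comes from an additively separable ansatz, and the weights do not appear in it. Two questions remain. Does an equilibrium exist once the interaction matters? And does the $(s,S)$ form survive? In a concave, infinite-horizon version of the model, we answer the first question for open-loop controls and the second for zero-sum payoffs.

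### Background Material

The existence of a value for zero-sum impulse games is studied in [Co, EM, Pe], for players who can react to each other. For non-zero-sum games, [ABCCV] and [BCG] give verification theorems, with two-player examples that reduce to one state variable. Open-loop and feedback equilibria of deterministic scalar games with impulses are compared in [SRZ].

Without fixed costs, open-loop equilibrium is a standard solution concept for investment games, and pure equilibria are known to exist under convexity assumptions. See Steg [St] for symmetric oligopoly and Dianetti and Ferrari [DF] for submodular games. For stopping problems, particular examples without pure equilibria have been constructed by Bertucci [Be] for mean field games and in [DGM] for the Markovian war of attrition. Bertucci's example uses the strong maximum principle, as does our argument.

The $(s,S)$ theory for a single firm is due to Scarf [Sc]. The fact that $K$-concavity survives minimisation by an adversary is used in [ECGS] for a game against nature. In our game both sides control a state and pay fixed costs.

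### Contribution

We give an exact criterion for the existence of a pure open-loop equilibrium (Theorem 4.3). Existence fails for *every* game of our class in which the positions are strategic complements for one firm and substitutes for the other. The same games have pure equilibria when the fixed costs are zero.

We also extend Scarf's theorem to a coupled two-dimensional zero-sum game with jumps (Theorem 4.1). We then show that neither firm can secure its value without observing the other (Theorem 4.2). In [Mg], values and equilibria are defined over pairs of controls, and the controls are then taken to be Markov. Theorem 4.2 shows that these two formulations are not interchangeable.

The mechanism is as follows. At distance $d$ from its investment threshold, a firm loses an amount of order $d^2$ by investing early. A rival committed to a plan cannot adapt to the surprise, and a Hopf lemma shows that this is worth an amount of order $d$.

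### Organisation

Section 2 presents the duopoly, and Section 3 gives the definitions. The results are stated in Section 4. Sections 5 and 6 treat the zero-sum game in feedback strategies and in controls, and Section 7 treats the non-zero-sum game. Examples and concluding remarks follow. A compactness lemma is proved in the appendix.

## 2 A Duopoly Investment Problem

The market positions of the two firms evolve as
$$X_t=x+Y_t+(\xi_t,\eta_t),\qquad x\in\mathbb R^2 .$$
Here $\xi$ and $\eta$ are the cumulative investments of Firms 1 and 2. The two-dimensional Lévy process $Y$ carries the drift and the possibly correlated shocks, and $\Sigma$ is the covariance matrix of its Brownian part. Firm $i$, with rival $j$, earns the flow profit
$$\alpha_i(X^i_t)-\beta_i(X^j_t)+\gamma_i\,g(X_t),$$
discounted at rate $r>0$. We make the following assumptions.

- **(B1)** The functions $\alpha_i,\beta_i,g$ are $C^2$ with bounded second derivatives, and $\alpha_i''(x_i)+\gamma_i\,\partial_{ii}g(x)\le-a_i<0$.
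- **(B2)** $0<b\le|\partial_{12}g|\le\bar b$ and $\gamma_1\gamma_2\bar b^2<a_1a_2$.
- **(B3)** $\mathbb E|Y_1|^2<\infty$ and $\Sigma$ is positive definite.

The last inequality in (B2) is the usual stability condition on reaction curves. It holds automatically when $\gamma_1\gamma_2\le0$.

The dynamics are the constant-coefficient dynamics used in the computations of [Mg, §7]. Unlike [Mg], we assume diminishing returns, and we place the interaction in the flow profit instead of a terminal reward.

### Case I: Investment without Fixed Costs (Review)

Suppose that Firm $i$ may use any non-decreasing, adapted, square-integrable investment process, at unit cost $\lambda_i\ge0$. Then a pure open-loop equilibrium exists whatever the signs of $\gamma_1$ and $\gamma_2$. This follows from convex analysis (Remark 7.1).

### Case II: Investment with Fixed Costs

Now an investment of size $\zeta$ costs Firm $i$ the amount $\kappa_i+\lambda_i\zeta$, where $\kappa_i>0$. If the firm invests $\zeta^i_k$ at the dates $\tau^i_k$, its profit is
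$$\Pi_i(x;\xi,\eta)=\mathbb E\Big[\int_0^\infty e^{-rt}\big(\alpha_i(X^i_t)-\beta_i(X^j_t)+\gamma_ig(X_t)\big)dt-\sum_ke^{-r\tau^i_k}(\kappa_i+\lambda_i\zeta^i_k)\Big].$$
This is the game we study.

## 3 Description of the Game

We work on the canonical space $\Omega$ of a Lévy process $\bar Y$, with its usual filtration $(\mathcal F_t)$. The first two coordinates of $\bar Y$ form $Y$. Any further coordinates are public signals that do not affect profits. For processes $u,v$ put
$$\langle u,v\rangle=\mathbb E\int_0^\infty e^{-rt}u_tv_t\,dt,\qquad\|u\|^2=\langle u,u\rangle,\qquad\|u\|_1=\langle|u|,1\rangle .$$

**Definition 3.1.** A *control* consists of stopping times $0\le\tau_1\le\tau_2\le\dots\le\infty$ and $\mathcal F_{\tau_k}$-measurable sizes $\zeta_k\ge0$. We denote it by its cumulative process $\xi_t=\sum_k\zeta_k1_{\{\tau_k\le t\}}$, and we put $N(\xi)=\mathbb E\sum_ke^{-r\tau_k}$. It is *admissible* if $\|\xi\|^2+N(\xi)<\infty$. Suprema and infima over controls are taken over admissible ones.

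**Definition 3.2.** A pair of admissible controls is an *$\varepsilon$-equilibrium* from $x$ if neither firm can raise its profit by more than $\varepsilon$ by changing its own control. For $\varepsilon=0$ it is a *(pure open-loop) Nash equilibrium*.

A *randomised control* is a measurable family $(\xi^u)_{u\in[0,1]}$ of controls with $\int_0^1(\|\xi^u\|^2+N(\xi^u))\,du<\infty$. The firms draw their seeds $u$ uniformly, privately, and independently of each other and of $\bar Y$. Equilibrium in randomised controls is defined through expected profits.

In the **zero-sum game**, Firm 1 maximises and Firm 2 minimises
$$J(x;\xi,\eta)=\mathbb E\int_0^\infty e^{-rt}f(X_t)\,dt-\kappa_1N(\xi)+\kappa_2N(\eta).$$
Proportional costs can be absorbed into $f$, up to a constant, because
$$\sum_ke^{-r\tau_k}\zeta_k=r\int_0^\infty e^{-rt}\xi_t\,dt. \tag{3.1}$$
The lower and upper values in controls are
$$V^-(x)=\sup_\xi\inf_\eta J(x;\xi,\eta),\qquad V^+(x)=\inf_\eta\sup_\xi J(x;\xi,\eta).$$

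The next definition describes feedback rules. It covers simultaneous moves as well as priority for either firm.

**Definition 3.3.** A *play* from $x$ is a sequence of stopping times $0=\theta_0\le\theta_1\le\dots\le\infty$ with $\mathcal F_{\theta_k}$-measurable moves $z_k=(z_k^1,z_k^2)\in[0,\infty)^2\setminus\{0\}$, $k\ge1$. The control of Firm $i$ consists of the moves with $z^i_k>0$. Write $X^{(k)}_t=x+Y_t+\sum_{l<k}z_l$.

Given functions $s_i$ and $S_i$, let $I_i=\{y:y_i\le s_i(y_j)\}$. Firm $i$ *follows the rule* $(s_i,S_i)$ in the play if, for every $k$:

1. $X^{(k)}_t\notin I_i$ for $\theta_{k-1}\le t<\theta_k$;
2. whenever $\theta_k<\infty$ and $z_k^i>0$, the state $y=X^{(k)}_{\theta_k}$ lies in $I_i$ and $z^i_k=S_i(y_j)-y_i$.

### Standing Assumptions

Subscripts on $f$ denote partial derivatives. For the zero-sum game we always assume (A1) and (A2). We assume (A3) where stated.

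- **(A1)** $\mathbb E|Y_1|^2<\infty$ and $\kappa_1,\kappa_2>0$.
- **(A2)** $f\in C^2(\mathbb R^2)$, $|f_{ij}|\le\Lambda$, $f_{11}\le-a<0$, $f_{22}\ge a$, and $f_{12}$ does not change sign.
- **(A3)** $\Sigma$ is positive definite and $|f_{12}|\ge b>0$.

### Notation

The letters $c,C$ denote positive constants that may change from line to line. We write $Y^*_t=\sup_{s\le t}|Y_s|$, so that $\mathbb E(Y_t^*)^2\le C(t+t^2)$. For a bounded stopping time $\sigma$, let
$$Rw(x)=\mathbb E\int_0^\infty e^{-rt}w(x+Y_t)dt,\qquad T_\sigma w(x)=\mathbb E\Big[\int_0^\sigma e^{-rt}f(x+Y_t)dt+e^{-r\sigma}w(x+Y_\sigma)\Big].$$
Our intervention operators include the option of doing nothing:
$$\mathcal M_1w(x)=\sup_{z\ge0}\big[w(x+ze_1)-\kappa_11_{\{z>0\}}\big],\qquad\mathcal M_2w(x)=\inf_{z\ge0}\big[w(x+ze_2)+\kappa_21_{\{z>0\}}\big].$$

We use the strong Markov property in its usual form. Given $\mathcal F_\sigma$, later stopping times and controls are, for almost every past, stopping times and controls for the independent copy $\bar Y_{\sigma+\cdot}-\bar Y_\sigma$. If an admissible $\eta$ has no date before $\sigma$, then $\eta^\sigma$ denotes this shifted control, which is almost surely admissible.

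## 4 Main Results

**Theorem 4.1 (Scarf's theorem for duopoly).** *Assume (A1) and (A2). There exist a continuous function $V$, upper semicontinuous thresholds $s_i:\mathbb R\to[-\infty,\infty)$, and Borel targets $S_i>s_i$ defined where $s_i>-\infty$, such that every play from every $x$ has the following properties.*

1. *If Firm 1 follows $(s_1,S_1)$ and the control of Firm 2 is admissible, then both controls are admissible and $J\ge V(x)$.*
2. *If Firm 2 follows $(s_2,S_2)$ and the control of Firm 1 is admissible, then both controls are admissible and $J\le V(x)$.*
3. *If both firms follow their rules, then both controls are admissible and $J=V(x)$.*

Thus the two rules form a Markov saddle point, and $V$ is the feedback value.

**Theorem 4.2 (No value in controls).** *Assume (A1)–(A3). Then*
$$V^-(x)<V(x)<V^+(x)\qquad\text{for every }x\in\mathbb R^2 .$$

For the duopoly of Case II we obtain the following criterion.

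**Theorem 4.3.** *Assume (B1)–(B3), and let $\kappa_1,\kappa_2>0$ and $x\in\mathbb R^2$ be arbitrary.*

1. *If $\gamma_1\gamma_2\ge0$, there is a pure open-loop Nash equilibrium from $x$.*
2. *If $\gamma_1\gamma_2<0$, there is $\varepsilon>0$ such that no pair of controls is an $\varepsilon$-equilibrium from $x$. There is, however, a Nash equilibrium in randomised controls.*

Since $\bar Y$ may contain public signals, part 2 also shows that such signals cannot replace private randomisation.

## 5 The Zero-Sum Game in Feedback Strategies

Exchanging the firms replaces $f(x_1,x_2)$ by $-f(x_2,x_1)$ and reverses the sign of $f_{12}$. In the proofs of this section we may therefore assume $f_{12}\le0$.

### Preliminaries

We compare the game with a static one. The function $F=rRf$ satisfies the same bounds (A2) as $f$. Moreover $|\nabla F-\nabla f|\le C$ and $T_\sigma(F/r)=F/r$. The map $G=(-\partial_1F,\partial_2F)$ is Lipschitz and satisfies
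$$(G(x)-G(y))\cdot(x-y)\ge a|x-y|^2. \tag{5.1}$$
Hence $G$ is a bi-Lipschitz bijection of $\mathbb R^2$.

On the quadrant $\{z\ge x\}$, the function $F$ has a unique saddle point $\pi=\pi(x)$. It is characterised by
$$\pi\ge x,\qquad G(\pi)\ge0,\qquad(\pi-x)\cdot G(\pi)=0 .$$
Put $P=F\circ\pi/r$ and $m=G\circ\pi$.

**Lemma 5.1.** *The maps $\pi$ and $m$ are Lipschitz. The function $P$ is concave in $x_1$ and convex in $x_2$, and $r\nabla P=(-m_1,m_2)$. For $z\ge x$ and $y\in\mathbb R^2$,*
$$f((z_1,\pi_2)+y)\le f(\pi+y)+C(1+|y|^2)-\tfrac a4(z_1-\pi_1)^2, \tag{5.2}$$
$$f((\pi_1,z_2)+y)\ge f(\pi+y)-C(1+|y|^2)+\tfrac a4(z_2-\pi_2)^2. \tag{5.3}$$

*Proof.* Let $\pi'=\pi(x')$. The characterisation gives $(G(\pi)-G(\pi'))\cdot((\pi-x)-(\pi'-x'))\le0$. With (5.1), this yields $|\pi-\pi'|\le C|x-x'|$.

By concavity of $F(\cdot,\pi_2)$ and complementarity,
$$rP(x_1',x_2)\le\max_{z_1\ge x_1'}F(z_1,\pi_2)\le rP(x)-m_1(x)(x_1'-x_1).$$
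So $-m_1/r$ is a continuous supergradient of $P(\cdot,x_2)$. The second variable is symmetric.

For (5.2), expand $f$ in its first variable at $\pi+y$. Then use $\partial_1F(\pi)(z_1-\pi_1)\le0$, the bound $|f_1(\pi+y)-\partial_1F(\pi)|\le C(1+|y|)$, and Young's inequality. The proof of (5.3) is the same. ∎

Define two barriers by
$$\varphi=R\Big[\sup_{z\ge0}f(\cdot+ze_1)\Big],\qquad\psi=R\Big[\inf_{z\ge0}f(\cdot+ze_2)\Big].$$
Then $\psi\le F/r\le\varphi$, the function $\varphi$ is non-increasing in $x_1$, and $\psi$ is non-decreasing in $x_2$. Also $T_h\varphi\le\varphi$ and $T_h\psi\ge\psi$ for constant $h\ge0$. By (A2),
$$\varphi(x)\le C(1+x_2^2)-c(x_1^+)^2,\qquad\psi(x)\ge-C(1+x_1^2)+c(x_2^+)^2. \tag{5.4}$$
Hence, for functions between $\psi$ and $\varphi$, the variable $z$ in $\mathcal M_i$ can be restricted to a bounded range, locally uniformly in $x$. By (5.2) and (5.3),
$$\mathcal M_2\varphi\le P+C,\qquad\mathcal M_1\psi\ge P-C. \tag{5.5}$$

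A function $w$ on $\mathbb R$ is *$\kappa$-concave* if
$$w((1-\theta)p+\theta q)\ge(1-\theta)w(p)+\theta(w(q)-\kappa)\qquad(p<q,\ 0\le\theta\le1),$$
and *$\kappa$-convex* if $-w$ is $\kappa$-concave.

**Lemma 5.2 (Scarf [Sc]).** *Let $w$ be continuous and $\kappa$-concave, with $w(p)\to-\infty$ as $|p|\to\infty$. Then $\mathcal Mw(p)=\sup_{z\ge0}[w(p+z)-\kappa1_{\{z>0\}}]$ is $\kappa$-concave, and $\mathcal Mw=\max w-\kappa$ wherever $\mathcal Mw>w$.*

### The Value Function

**Proposition 5.3.** *There is a function $V$ with the following properties, where*
$$I_1=\{x:V(x+ze_1)-\kappa_1=V(x)\text{ for some }z>0\},$$
$$I_2=\{x:V(x+ze_2)+\kappa_2=V(x)\text{ for some }z>0\}.$$

- **(V1)** *$\psi\le V\le\varphi$, $|V-P|\le C$, and $|V(x+d)-V(x)|\le C(1+|x|+|d|)|d|$.*
- **(V2)** *$V=\mathcal M_1V=\mathcal M_2V$, and $V$ is $\kappa_1$-concave in $x_1$ and $\kappa_2$-convex in $x_2$.*
- **(V3)** *Let $\sigma$ be a bounded stopping time. If $x+Y_t\notin I_1$ for $t<\sigma$, then $V(x)\le T_\sigma V(x)$. If $x+Y_t\notin I_2$ for $t<\sigma$, then $V(x)\ge T_\sigma V(x)$.*
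- **(V4)** *If $f_{12}\le0$, all maximisers of $V(\cdot,x_2)$ are at most $C(1+x_2^-)$, and all minimisers of $V(x_1,\cdot)$ are at most $C(1+x_1^+)$. Otherwise the same holds with the firms exchanged.*

*Proof.* **Step 1: discrete time.** Fix $h\in(0,1]$. Let $\mathcal K$ be the set of continuous $w$ with $\psi\le w\le\varphi$ that are $\kappa_1$-concave in $x_1$ and $\kappa_2$-convex in $x_2$. It contains $F/r$.

Let $w\in\mathcal K$. The function $T_hw$ has both shape properties. By (A2) and (5.4), it tends to $-\infty$ as $|x_1|\to\infty$ and to $+\infty$ as $|x_2|\to\infty$. The latter limit also holds for $\mathcal M_1T_hw\ge T_hw$.

The operator $\mathcal M_1$ preserves $\kappa_1$-concavity in $x_1$ by Lemma 5.2. It preserves $\kappa_2$-convexity in $x_2$ because a supremum of $\kappa_2$-convex functions is $\kappa_2$-convex. Symmetrically, $\mathcal M_2$ preserves both properties. The monotonicity of the barriers gives
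$$\psi\le\mathcal M_1\psi\le\mathcal M_2\mathcal M_1T_hw\le\mathcal M_2\varphi\le\varphi .$$
By (5.5), $\mathcal M_2\mathcal M_1T_h$ maps $\mathcal K$ into $\{w\in\mathcal K:|w-P|\le C\}$, with $C$ independent of $h$. This set is complete for the uniform distance, and the operator is an $e^{-rh}$-contraction on it. Let $V_h$ be the fixed point, and write
$$w_h=T_hV_h,\qquad u_h=\mathcal M_1w_h,\qquad V_h=\mathcal M_2u_h .$$
Clearly $V_h=\mathcal M_2V_h$. The inequality $u_h(\cdot+ze_1)\le u_h+\kappa_1$ is preserved by $\mathcal M_2$, so also $V_h=\mathcal M_1V_h$.

**Step 2: targets.** Since $f_{12}\le0$, both $f_1$ and $\partial_1F$ are bounded above by
$$\Theta(y)=C+\Lambda(y_1^-+y_2^-)-ay_1^+ .$$
The function $\Theta$ is non-increasing in both variables and $\pi(y)\ge y$, so $r\partial_1P\le\Theta$. Either $\pi_1(y)=y_1$ or $0=\partial_1F(\pi)\le\Theta(\pi)$. Hence $\pi_1(y)^+\le y_1^++C(1+y_2^-)$.

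Both $f_2$ and $\partial_2F$ are at least $ay_2^+-\Lambda(y_1^++y_2^-)-C$. By the bound on $\pi_1$, we get $r\partial_2P(y)\ge ay_2^+-C(1+y_1^++y_2^-)$. Therefore, uniformly in $h\in[0,1]$,
$$\partial_1T_hP(y)\le-1\ \text{ if }y_1\ge C_1(1+y_2^-),\qquad\partial_2T_hP(y)\ge1\ \text{ if }y_2\ge C_1(1+y_1^+). \tag{5.6}$$

As $|w_h-T_hP|\le C$, the maximisers of $w_h(\cdot,x_2)$ are at most $C(1+x_2^-)$. For $x_2\ge0$, the function $u_h(x)$ is within $C$ of $\max\{T_hP(y_1,x_2):x_1\le y_1\le x_1\vee C_1\}$. So by (5.6) the minimisers of $u_h(x_1,\cdot)$ are at most $C(1+x_1^+)$.

Since $X\ge x+Y$, investing only up to such targets gives, for Firm 1 and Firm 2 respectively,
$$\xi_t\le C(1+|x|+Y_t^*),\qquad\eta_t\le C(1+|x|+Y^*_t+\xi_t). \tag{5.7}$$

**Step 3: equicontinuity.** Let $|d|\le1$. Let $z_2$ be the smallest optimiser in $\mathcal M_2u_h(x)$, and $z_1$ the smallest optimiser in $\mathcal M_1w_h(x+d+z_2e_2)$. With $z=(z_1,z_2)$,
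$$V_h(x+d)-V_h(x)\le T_hV_h(x+z+d)-T_hV_h(x+z).$$
Iterate this at the dates $h,2h,\dots$. By Lemma 5.2 and Step 2, the resulting controlled process $X$ satisfies (5.7). The discounted terminal terms therefore vanish, and
$$V_h(x+d)-V_h(x)\le\|f(X+d)-f(X)\|_1\le C(1+|x|)|d| .$$

Along a sequence $h\to0$, the functions $V_h$ thus converge locally uniformly to some $V$ satisfying (V1) and (V2). Then $w_h\to V$ and $u_h\to\mathcal M_1V=V$, locally uniformly. Property (V4) follows from (5.6) with $h=0$. The sets $I_i$ are closed by (5.4).

**Step 4: proof of (V3).** Let $K$ be compact and disjoint from $I_1$. We claim that $V_h\le T_hV_h$ on $K$ for small $h$ in the sequence. Otherwise there are $x^h\in K$ with $u_h(x^h)\ge V_h(x^h)>w_h(x^h)$. Then $u_h(x^h)=w_h(x^h+z^he_1)-\kappa_1$ with $z^h$ bounded, and any limit point of $x^h$ lies in $I_1$. This is impossible.

Suppose that $x+Y_t\in K$ for $t<\sigma$, and put $\sigma_h=h\lceil\sigma/h\rceil$. The claim gives $V_h(x)\le T_{\sigma_h}V_h(x)$. Letting $h\to0$ yields $V(x)\le T_\sigma V(x)$.

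For general $\sigma$, stop also at the exit time from $\{y:|y|\le n,\ \operatorname{dist}(y,I_1)\ge1/n\}$, and let $n\to\infty$ using the quasi-left-continuity of $Y$.

The second inequality is proved in the same way, since $V_h(x)<w_h(x)$ forces $V_h(x)=u_h(x+ze_2)+\kappa_2$ for some $z$. ∎

### Proof of Theorem 4.1

Let $x\in I_1$, with $V(x+ze_1)-\kappa_1=V(x)$, and let $p<x_1$. By $\kappa_1$-concavity at the points $p<x_1<x_1+z$, we have $V(p,x_2)\le V(x)$. The identity $V=\mathcal M_1V$ gives the reverse inequality. Hence $(p,x_2)\in I_1$, and $x_1+z$ is a global maximiser of $V(\cdot,x_2)$.

Thus $I_1=\{x_1\le s_1(x_2)\}$, and $s_1$ is upper semicontinuous because $I_1$ is closed. Where $s_1(x_2)>-\infty$, let $S_1(x_2)$ be the smallest maximiser of $V(\cdot,x_2)$. It exceeds $s_1(x_2)$. It is lower semicontinuous on each set $\{s_1\ge-n\}$, hence Borel. Define $s_2$ and $S_2$ symmetrically.

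A firm that follows its rule satisfies its bound in (5.7), by (V4). By (V1), each of its investments from a state $y$ has size at least $c/(1+|y|)$. So it makes at most $C(1+|x|+Y_t^*+\xi_t+\eta_t)^2$ investments up to time $t$. This proves the admissibility assertions in all three parts, and shows that $\theta_k\to\infty$.

Suppose that Firm 1 follows its rule. At a move $z=(z^1,z^2)$ from a state $y$,
$$V(y)=V(y+z^1e_1)-\kappa_11_{\{z^1>0\}}\le V(y+z)-\kappa_11_{\{z^1>0\}}+\kappa_21_{\{z^2>0\}} .$$
Between moves, the first inequality in (V3) applies conditionally. Summing and using dominated convergence, we obtain
$$V(x)\le\mathbb E\Big[\int_0^te^{-rs}f(X_s)ds+\sum_{\theta_k\le t}e^{-r\theta_k}\big(\kappa_21_{\{z_k^2>0\}}-\kappa_11_{\{z^1_k>0\}}\big)+e^{-rt}V(X_t)\Big].$$
The last term vanishes as $t\to\infty$, because $V$ has quadratic growth and $\xi,\eta$ are monotone with finite norm. This proves part 1. Part 2 is symmetric, and part 3 follows from both. ∎

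Following a rule against a fixed admissible control defines a play recursively, once investments of size zero are discarded. Consequently
$$V^-\le V\le V^+. \tag{5.8}$$

## 6 The Zero-Sum Game in Open-Loop Controls

Assume (A1)–(A3), with either sign of $f_{12}$. We prove that $V<V^+$. Exchanging the firms then gives $V^-<V$.

### Preliminaries

The loss of Firm 2 from committing to the control $\eta$ is
$$D(y,\eta)=U(y,\eta)-V(y)\ge0,\qquad\text{where }U(y,\eta)=\sup_\xi J(y;\xi,\eta).$$
For $\Delta\ge0$, put
$$H_\Delta(y)=\inf_\eta\big[D(y,\eta)+D(y+\Delta e_1,\eta)\big],\qquad k_\Delta(y)=V(y)+\kappa_1-V(y+\Delta e_1)\ge0 .$$
The function $H_\Delta$ measures how badly a single control must perform from two different states. In particular $H_0=2(V^+-V)$. We must show that the set $Z=\{V^+=V\}$ is empty.

Firm 1 can invest $\Delta$ at time $0$, so $D(y+\Delta e_1,\eta)\le D(y,\eta)+k_\Delta(y)$. Hence
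$$H_\Delta\le k_\Delta\quad\text{on }Z. \tag{6.1}$$
It can also move to $\pi_1(y)$ at time $0$ and never invest again. By (5.3) and (V1),
$$D(y,\eta)\ge\tfrac a4\|\eta-(\pi_2(y)-y_2)\|^2-C. \tag{6.2}$$

For $y$ in a bounded set, the infimum in $H_\Delta$ can therefore be restricted to a bounded range of $\|\eta\|$. By uniform concavity, the supremum in $U$ can then be restricted to a bounded range of $\|\xi\|$. On such ranges $J$ is uniformly Lipschitz in $y$. So $H_\Delta$ and $V^+$ are continuous, and $Z$ is closed.

Next define
$$\ell(y)=\min_{z\ge0}\big[V^+(y+ze_2)+\kappa_2-V(y)\big]\ge0,\qquad\Gamma=\{\ell=0\},\qquad Q=\mathbb R^2\setminus(I_1\cup\Gamma).$$
By (5.4), the minimum is attained and $\ell$ is continuous. If the first date of $\eta$ is $0$, then $D(y,\eta)\ge\ell(y)$. If $y\in\Gamma$ and $z$ attains the minimum, then (V2) and (5.8) give
$$V(y+ze_2)+\kappa_2=V(y)\qquad\text{and}\qquad y+ze_2\in Z. \tag{6.3}$$
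In particular $\Gamma\subset I_2$.

The next lemma is a strong maximum principle and a Hopf lemma for $H_\Delta$.

**Lemma 6.1.** *Let $\Delta\ge0$ and let $O$ be a connected component of $Q$. Then $H_\Delta$ is either identically zero or strictly positive on $O$. In the second case, for each open disc $B\subset O$ with $\bar B\cap\Gamma=\emptyset$, there is $c>0$ such that $H_\Delta\ge c\operatorname{dist}(\cdot,B^c)$ on $B$.*

*Proof.* Let $\eta$ have first date $\tau$, and let $\sigma\le\tau$ be a bounded stopping time. Then
$$U(y,\eta)\ge\mathbb E\Big[\int_0^\sigma e^{-rt}f(y+Y_t)dt+e^{-r\sigma}U(y+Y_\sigma,\eta^\sigma)\Big]. \tag{6.4}$$
To see this, take a sequence $(\xi^n)$ of admissible controls that is dense for $\|\xi-\xi'\|+|N(\xi)-N(\xi')|$. Then $U=\sup_nJ(\cdot\,;\xi^n,\cdot)$. Let Firm 1 wait until $\sigma$ and then use the conditionally best of $\xi^1,\dots,\xi^n$. Monotone convergence gives (6.4).

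Now let $K$ be compact and disjoint from $\Gamma$, and put $c_K=\min_K\ell>0$. Let $\sigma$ be any bounded stopping time with $y+Y_t\in K\setminus I_1$ for $t<\sigma$. Since $I_1=\{x_1\le s_1(x_2)\}$, the shifted process $y+\Delta e_1+Y$ also avoids $I_1$ before $\sigma$. Subtracting (V3) from (6.4) at $\sigma\wedge\tau$ gives
$$D(y',\eta)\ge\mathbb E\big[e^{-r(\sigma\wedge\tau)}D(y'+Y_{\sigma\wedge\tau},\eta^{\sigma\wedge\tau})\big],\qquad y'\in\{y,\ y+\Delta e_1\}.$$
Add the two inequalities. The sum of the two values of $D$ on the right is at least $c_K$ on $\{\tau<\sigma\}$, and at least $H_\Delta(y+Y_\sigma)$ otherwise. Taking the infimum over $\eta$,
$$H_\Delta(y)\ge\mathbb E\big[e^{-r\sigma}\min\{c_K,H_\Delta(y+Y_\sigma)\}\big]. \tag{6.5}$$

With positive probability, $Y$ stays uniformly close on $[0,1]$ to any given continuous path from $0$. Indeed, in the Lévy–Itô decomposition with a small truncation level, the large jumps may be absent, the compensated small jumps may stay small, and the independent Brownian part has full support.

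Suppose that $H_\Delta(y')>0$ for some $y'\in O$. Join any $y\in O$ to $y'$ by a path, and let $K\subset O$ be a compact tube around it. Applying (6.5) with $\sigma$ the minimum of $1$ and the exit time from $K$ gives $H_\Delta(y)>0$.

For the last assertion, let $B$ have centre $p$ and radius $\rho$. Let $B'$ be the closed concentric disc of radius $\rho/2$. We use Hopf's barrier $\chi(y)=e^{-A|y-p|^2}-e^{-A\rho^2}$. Write the generator $\mathcal L$ of $Y$ with fully compensated jumps, as (A1) allows. The inequality $e^u\ge1+u$ bounds the jump integrand below by $-A|z|^2e^{-A|y-p|^2}$. Thus, for large $A$,
$$(\mathcal L-r)\chi(y)\ge\big(2A^2(y-p)\cdot\Sigma(y-p)-CA-r\big)e^{-A|y-p|^2}\ge0\qquad\text{on }B\setminus B'.$$
Let $\sigma$ be the exit time of $y+Y$ from $B\setminus B'$. We have $\chi\le1$ everywhere and $\chi\le0$ outside $B$. Dynkin's formula therefore gives $\chi(y)\le\mathbb E[e^{-r\sigma};\,y+Y_\sigma\in B']$.

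Apply (6.5) with $K=\bar B$ at $\sigma\wedge t$, and let $t\to\infty$. Since $\min_{B'}H_\Delta>0$, we obtain $H_\Delta\ge c\chi$ on $B$. This implies the claim. ∎

We also need to locate the sets $I_i$. If $y_1$ maximises $V(\cdot,y_2)$, then $P(y)\ge P(y-e_1)-C$ by (V1). Since $m_1=-r\partial_1P$ is Lipschitz, $m_1(y)$ is at most a constant $m_0>0$. As $m_1$ is non-decreasing in $y_1$, and symmetrically for Firm 2,
$$m_i\le m_0\quad\text{on }I_i,\qquad i=1,2. \tag{6.6}$$
The set $W=G^{-1}\big((m_0,\infty)^2\big)$ is open and connected. On it $\pi(y)=y$ and $m=G$, so it misses $I_1\cup I_2$. Let $Q_0$ be the component of $Q$ that contains $W$.

### Proof of Theorem 4.2

Suppose, for a contradiction, that $Z\ne\emptyset$.

**Step 1: $Q_0\subset Z$.** Take $x\in Z$. There is $\bar x\in W$ with $\bar x\ge x$ and the following property. For every $y$ in the rectangle $[x,\bar x]$, the maximisers of $V(\cdot,y_2)$ are at most $\bar x_1$ and the minimisers of $V(y_1,\cdot)$ are at most $\bar x_2$. If $f_{12}<0$, this follows from (V4) and (A2) by taking $\bar x_1$ large and then $\bar x_2$ much larger. If $f_{12}>0$, choose them in the opposite order.

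Let $y$ maximise $y_1+y_2$ over the compact set $Z\cap[x,\bar x]$. If $y\in I_1$, then (6.1) with $\Delta=S_1(y_2)-y_1$ gives $y+\Delta e_1\in Z$. This point lies in the rectangle, which contradicts maximality. By (6.3), $y\in\Gamma$ is impossible for the same reason.

So $y\in Q$. By Lemma 6.1 with $\Delta=0$, the whole component of $y$ lies in $Z$. This component is open, so maximality forces $y=\bar x\in W$. Hence $Q_0\subset Z$.

**Step 2: a disc in $Q_0$ touches $I_1$ away from $I_2$.** For $M>m_0$ and $L>0$, put
$$p=G^{-1}(m_0+1,M),\qquad p'=G^{-1}(0,M),\qquad q=p'-Le_1 .$$
Then $\pi(q)=p'$, and Lemma 5.1 gives $|P(q+y)-F(p'+y)/r|\le C|y|^2$.

Let $\sigma=1\wedge\inf\{t:|Y_t|\ge1\}$. Suppose that the unit disc about $q$ misses $I_1$. Then (V3), (V1) and $T_\sigma(F/r)=F/r$ give
$$0\le C+\mathbb E\int_0^\sigma e^{-rt}\big[f(q+Y_t)-f(p'+Y_t)\big]dt\le C+\big(CL-\tfrac a2L^2\big)\,\mathbb E\int_0^\sigma e^{-rt}dt .$$
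This fails for a large $L$ that does not depend on $M$. Since $|p-p'|\le(m_0+1)/a$, the distance $\operatorname{dist}(p,I_1)$ is bounded in $M$. On the other hand, $\operatorname{dist}(p,I_2)\ge c(M-m_0)$ by (6.6).

Fix $M$ so large that the second distance exceeds the first. Let $B$ be the open disc with centre $p\in W$ and radius $\operatorname{dist}(p,I_1)$. Then $B\subset Q_0$ and $\bar B\cap I_2=\emptyset$, and there is a point $x^*\in\partial B\cap I_1$. From now on,
$$\Delta=S_1(x_2^*)-x_1^*>0 .$$
Thus $k_\Delta(x^*)=0$ and $x^*+\Delta e_1\notin I_1$.

**Step 3: $H_\Delta$ is positive somewhere in $W$.** We look where Firm 1 is far from investing and Firm 2 is not. For a new large parameter $M$, let
$$y^\circ=G^{-1}(M,\ m_0+1+\Lambda\Delta).$$
Constants in this step may depend on $\Delta$, but not on $M$. Both points $y\in\{y^\circ,y^\circ+\Delta e_1\}$ lie in $W$ and satisfy $\partial_1F(y)\le-M$.

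Suppose that $H_\Delta(y^\circ)=0$. Take controls $\eta^n$ with $D(y,\eta^n)\le1/n$ at both points. By (6.2), $\|\eta^n\|\le C$.

Let $\tilde\eta$ be any admissible control with $|\tilde\eta_t-\eta^n_t|\le\delta\le1$ for all $t$. By concavity, for every $\xi$,
$$J(y;\xi,\tilde\eta)-J(y;0,\tilde\eta)\le-M\|\xi\|_1+C\|\xi\|-\tfrac a2\|\xi\|^2 .$$
So every $\xi$ that comes within $1$ of attaining $U(y,\tilde\eta)$ satisfies $\|\xi\|_1\le C/M$. Moreover,
$$J(y;\xi,\tilde\eta)-J(y;\xi,\eta^n)\le J(y;0,\tilde\eta)-J(y;0,\eta^n)+\Lambda\delta\|\xi\|_1 .$$
Let $\xi$ run through a maximising sequence for $U(y,\tilde\eta)$. Using $U(y,\tilde\eta)\ge V(y)\ge U(y,\eta^n)-1/n$, we obtain
$$J(y;0,\tilde\eta)-J(y;0,\eta^n)\ge-\frac1n-\frac{C\delta}M. \tag{6.7}$$

First apply (6.7) to $\tilde\eta=\eta^n\pm\delta\vartheta^n$, where $\vartheta^n=\eta^n\wedge1$. These are controls with the same dates as $\eta^n$, so the fixed costs cancel. Taylor's formula gives
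$$\big|\langle f_2(y+Y+\eta^ne_2),\vartheta^n\rangle\big|\le\frac1{n\delta}+C\delta+\frac CM .$$
Subtract the inner products for the two points $y$. Since $f_{12}$ has constant sign and $|f_{12}|\ge b$, the difference has absolute value at least $b\Delta\|\vartheta^n\|_1$. Letting $n\to\infty$ and then $\delta\to0$, we find $\limsup_n\|\vartheta^n\|_1\le C/M$. By the Cauchy–Schwarz inequality, $\|\eta^n\|_1\le\|\vartheta^n\|_1+\|\eta^n\|\,\|\vartheta^n\|_1^{1/2}$. Hence
$$\limsup_n\|\eta^n\|_1\le CM^{-1/2}. \tag{6.8}$$

Next let $\tilde\eta$ add to $\eta^n$ one investment of size $1$ at time $1$, on the event $\mathcal E=\{|Y^1_1|\le1,\ Y^2_1\le-L\}$. This event has positive probability for every $L$. On $\mathcal E$ we have $\mathbb E[f_2(y^\circ+Y_t)\mid\mathcal F_1]\le Ct-aL$ for $t\ge1$. For a large $L$ independent of $M$, therefore,
$$
\begin{aligned}
J(y^\circ;0,\tilde\eta)-J(y^\circ;0,\eta^n)&\le\mathbb E\Big[1_{\mathcal E}\Big(\kappa_2+\int_1^\infty e^{-rt}\big(f_2(y^\circ+Y_t)+\Lambda\eta_t^n+\Lambda\big)dt\Big)\Big]\\
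&\le-\mathbb P(\mathcal E)+\Lambda\|\eta^n\|_1 .
\end{aligned}
$$
With (6.7) and (6.8), this gives $\mathbb P(\mathcal E)\le CM^{-1/2}$, which is false for large $M$. Hence $H_\Delta(y^\circ)>0$ for such $M$.

**Step 4: the contradiction.** By Step 3 and Lemma 6.1, $H_\Delta\ge c\operatorname{dist}(\cdot,B^c)$ on $B$. By Step 1 and (6.1), $k_\Delta\ge H_\Delta$ on $B$. Since $k_\Delta\ge0$ everywhere,
$$k_\Delta\ge c\operatorname{dist}(\cdot,B^c)\quad\text{on }\mathbb R^2. \tag{6.9}$$

Let $\sigma_0$ be the exit time of $Y$ from a disc about $0$, chosen so small that before $\sigma_0$ the process $x^*+Y$ avoids $I_2$ and $x^*+\Delta e_1+Y$ avoids $I_1$. Put $\sigma=h\wedge\sigma_0$. Applying (V3) at both points and using $k_\Delta(x^*)=0$, we get
$$\mathbb E\big[e^{-r\sigma}k_\Delta(x^*+Y_\sigma)\big]\le\mathbb E\int_0^\sigma e^{-rt}\big[f(x^*+\Delta e_1+Y_t)-f(x^*+Y_t)\big]dt\le Ch .$$

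As $h\to0$, we have $\mathbb P(\sigma_0>h)\to1$, and $Y_h/\sqrt h$ converges in law to $\mathcal N(0,\Sigma)$. Since $x^*\in\partial B$ and $\Sigma$ is positive definite, the event
$$\{\sigma_0>h,\ \operatorname{dist}(x^*+Y_h,B^c)\ge\sqrt h\}$$
has probability bounded away from zero. By (6.9), the left-hand side above is then at least $c\sqrt h$. This is impossible for small $h$. Hence $Z=\emptyset$. ∎

## 7 The Non-Zero-Sum Game

### Proof of Theorem 4.3

By (3.1), we may drop the proportional costs and replace $\alpha_i(x_i)$ by $\tilde\alpha_i(x_i)=\alpha_i(x_i)-r\lambda_ix_i$. The term $\beta_i$ does not depend on the control of Firm $i$, so it does not affect that firm's choice.

**The case $\gamma_1\gamma_2<0$.** Consider the zero-sum game with fixed costs $\kappa_i/|\gamma_i|$ and
$$f(x)=\frac{\tilde\alpha_1(x_1)}{|\gamma_1|}-\frac{\tilde\alpha_2(x_2)}{|\gamma_2|}+\operatorname{sgn}(\gamma_1)\,g(x).$$
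It satisfies (A1)–(A3). The difference $\Pi_1/|\gamma_1|-J$ does not depend on $\xi$, and the sum $\Pi_2/|\gamma_2|+J$ does not depend on $\eta$. An $\varepsilon$-equilibrium from $x$ would therefore give
$$V^+(x)-V^-(x)\le\varepsilon\big(|\gamma_1|^{-1}+|\gamma_2|^{-1}\big).$$
By Theorem 4.2, this is impossible for small $\varepsilon$.

For randomised controls we use the minimax argument of [Fa]. Let $\mathcal X_i$ be the convex set of those laws in Lemma A.1, for Firm $i$ alone, under which $\|\xi\|^2+N(\xi)$ is finite. Extend $J$ to $\mathcal X_1\times\mathcal X_2$ by drawing the two controls independently given $\bar Y$. The extension is real-valued and affine in each variable.

We have $f(y)\le C(1+y_2^2)-\frac a4y_1^2$. So Lemma A.1(a) and (c) show that the sets $\{\nu_1\in\mathcal X_1:J(\nu_1,\nu_2)\ge t\}$ are compact.

Let $v=\inf_{\nu_2}\sup_{\nu_1}J$, and take $t<v$ and $\nu_2^1,\dots,\nu_2^n\in\mathcal X_2$. The convex set $\{(J(\nu_1,\nu_2^l))_{l\le n}:\nu_1\in\mathcal X_1\}$ meets $[t,\infty)^n$. Otherwise a separating hyperplane would give a mixture of the $\nu_2^l$ that holds $J$ to at most $t$. By the finite intersection property, some $\nu_1^*$ guarantees $J\ge v$.

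Symmetrically, some $\nu_2^*$ guarantees $J\le\sup_{\nu_1}\inf_{\nu_2}J\le v$. The pair is a saddle point. By Lemma A.1(b) it is realised by randomised controls, and these form a Nash equilibrium of the duopoly.

**The case $\gamma_1\gamma_2>0$.** The game is a weighted potential game in the sense of [MS]. Put
$$\Phi(x)=\frac{\tilde\alpha_1(x_1)}{|\gamma_1|}+\frac{\tilde\alpha_2(x_2)}{|\gamma_2|}+\operatorname{sgn}(\gamma_1)\,g(x).$$
A deviation by Firm $i$ changes $\Pi_i/|\gamma_i|$ and the potential
$$\langle\Phi(X),1\rangle-\frac{\kappa_1}{|\gamma_1|}N(\xi)-\frac{\kappa_2}{|\gamma_2|}N(\eta)$$
by the same amount. By (B1) and (B2), $\Phi$ is uniformly concave, so $\Phi(y)\le C-c|y|^2$. By Lemma A.1(d), some pair of admissible controls maximises the potential. That pair is a Nash equilibrium.

**The case $\gamma_1\gamma_2=0$.** Say $\gamma_1=0$. Then the problem of Firm 1 does not depend on $\eta$, and it has a solution $\xi$ by (B1) and Lemma A.1(d). The same lemma gives a best response of Firm 2 to $\xi$. ∎

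**Remark 7.1.** The same three reductions apply in Case I. There the controls form a closed convex cone in the Hilbert space with norm $\|\cdot\|$. The relevant functional is continuous and either uniformly concave or uniformly concave–convex. So a maximiser or a saddle point exists [ET, Chapters II and VI]. The failure of existence in Theorem 4.3 is thus caused by the fixed costs.

**Remark 7.2.** Non-existence is stable. Let $\varepsilon$ be as in Theorem 4.3(2), and add to the two flow profits arbitrary measurable functions bounded in absolute value by $r\varepsilon/2$. The perturbed game has no pure open-loop equilibrium from $x$, since one would be an $\varepsilon$-equilibrium of the original game.

## 8 Examples

In both examples we assume (B3) and $\kappa_1,\kappa_2>0$.

**Example 8.1 (Linear-quadratic duopoly).** Let the flow profit of Firm $i$ be any quadratic polynomial in $(x_1,x_2)$, with coefficient $-a_i/2<0$ on $x_i^2$ and coefficient $\gamma_i$ on $x_1x_2$. Suppose that $\gamma_1\gamma_2<a_1a_2$. Theorem 4.3 applies with $g=x_1x_2$, so a pure open-loop equilibrium exists exactly when $\gamma_1\gamma_2\ge0$.

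In particular, suppose that the interaction only moves revenue from one firm to the other, so that $\gamma_1=-\gamma_2\ne0$. Then every open-loop equilibrium involves private randomisation.

**Example 8.2 (Relative performance).** Let Firm $i$ have revenue $x_i(A_i-\frac12a_ix_i-d_ix_j)$, with $a_i>0$. Suppose each manager maximises the firm's discounted net profit minus that of its rival. This is the zero-sum game with $f_{12}=d_2-d_1$.

By Theorem 4.1, it always has a saddle point of $(s,S)$ rules. If $d_1=d_2$, the payoff separates and $V^-=V^+$. If $d_1\neq d_2$, Theorem 4.2 shows that each manager secures strictly less with the best plan based only on the shocks than with a rule that reacts to the rival.

## 9 Conclusion

In the class of duopolies studied here, the sign of $\gamma_1\gamma_2$ decides whether a pure open-loop equilibrium exists. In the zero-sum game, the $(s,S)$ form survives the interaction when the levels may respond to the rival's position.

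The reduction in Section 7 holds the rival's control fixed, so it does not carry Theorem 4.1 over to non-zero-sum feedback games. We make no claim about those games, about interaction terms that are not proportional to one another (beyond Remark 7.2), or about state-dependent shocks.

## Appendix

The following compactness argument adapts the method of Baxter and Chacon [BC] from one stopping time to a sequence.

Let $\mathcal D$ be $\{1\}$, $\{2\}$ or $\{1,2\}$. Let $\mathcal C$ be the compact metrisable space of sequences $\mathbf c=(\mathbf c_k)$, $\mathbf c_k=(\tau_k,\zeta_k,i_k)$, with $0\le\tau_1\le\tau_2\le\dots\le\infty$, $\zeta_k\in[0,\infty]$ and $i_k\in\mathcal D$. Put
$$\xi_t(\mathbf c)=\sum_{k:\,\tau_k\le t}\zeta_ke_{i_k},\qquad n(\mathbf c)=\sum_k\kappa_{i_k}e^{-r\tau_k}.$$
On $\Omega\times\mathcal C$, let $\mathcal G_t$ be generated by $\bar Y_{[0,t]}$ and by those $\mathbf c_k$ with $\tau_k<t$. Let $\mathcal R$ be the set of laws with first marginal $\mathbb P$ under which, for every $t$, the increments of $\bar Y$ after $t$ are independent of $\mathcal G_t$. Every control, or merged pair of admissible controls, defines an element of $\mathcal R$.

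**Lemma A.1.**

**(a)** *$\mathcal R$ is convex and weakly compact.*

**(b)** *Up to the irrelevant marks at infinite dates, every $\nu\in\mathcal R$ is generated by a measurable family of controls indexed by an independent uniform seed.*

**(c)** *Let $\Psi_t(\omega,u)$ be measurable and continuous in $u$, with $\Psi_t(\omega,u)\le\Xi_t(\omega)-c|u|^2$ and $\|\Xi\|_1<\infty$. Put*
$$j(\omega,\mathbf c)=\int_0^\infty e^{-rt}\Psi_t(\omega,\xi_t(\mathbf c))\,dt-n(\mathbf c),$$
*with $j=-\infty$ if some $\xi_t(\mathbf c)$ is infinite. Then $\nu\mapsto\int j\,d\nu$ is upper semicontinuous on $\mathcal R$. It is finite only if $\|\xi\|^2+N(\xi)$ is finite under $\nu$.*

**(d)** *If this functional is not identically $-\infty$, it is maximised by a non-randomised admissible control (or pair of controls).*

*Proof.* When the first marginal is fixed, weak convergence implies convergence of the integral of every bounded function that is measurable in $\omega$ and continuous in $\mathbf c$ [JM].

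(a) The set $\mathcal R$ is tight. It is defined by the linear conditions $\mathbb E_\nu[AB\chi]=\mathbb E[B]\,\mathbb E_\nu[A\chi]$. Here $A$ is a bounded function of $\bar Y_{[0,t]}$ and $B$ is a bounded function of the later increments. The function $\chi$ is a finite, possibly empty, product of continuous functions $\chi_k(\mathbf c_k)$ that vanish when $\tau_k\ge t$. These conditions pass to weak limits.

(b) We construct the entries successively from independent uniform variables, all of which can be extracted from one seed. On $\{\tau_k<t\}$, the entries $\mathbf c_1,\dots,\mathbf c_k$ are $\mathcal G_t$-measurable. Hence
$$\nu(\tau_{k+1}<t\mid\bar Y,\mathbf c_1,\dots,\mathbf c_k)$$
vanishes outside this event, and on it depends on $\bar Y$ only through $\bar Y_{[0,t]}$. Let the next date be the infimum of the rational $t$ at which this probability exceeds a fresh uniform variable. It has the right conditional law, and it is a stopping time for the usual filtration generated by $\bar Y$ and the seed.

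Likewise, for each rational $t$, the conditional law of $(\zeta_{k+1},i_{k+1})$ given $(\bar Y,\mathbf c_1,\dots,\mathbf c_k,\tau_{k+1})$ depends on $\bar Y$ only through $\bar Y_{[0,t]}$ on the event $\{\tau_{k+1}<t\}$. Sampling it by a quantile transform gives a mark that is measurable at time $\tau_{k+1}$. By Fubini's theorem, almost every value of the seed yields a control.

(c) Let $\mathbf c^l\to\mathbf c$ with $j(\omega,\mathbf c^l)$ bounded below. Then $n(\mathbf c^l)$ is bounded, so the number of dates in each bounded interval is bounded. Hence $\xi_t(\mathbf c^l)\to\xi_t(\mathbf c)$ in $[0,\infty]^2$ whenever $t$ is not a date of $\mathbf c$. By Fatou's lemma, $j(\omega,\cdot)$ is upper semicontinuous for almost every $\omega$.

Put $j_0=j-\int_0^\infty e^{-rt}\Xi_t\,dt\le0$. It is the decreasing limit, as $l\to\infty$, of the functions
$$\sup_{\mathbf c'}\big[\max\{j_0(\omega,\mathbf c'),-l\}-l\operatorname{dist}(\mathbf c,\mathbf c')\big].$$
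These are bounded, continuous in $\mathbf c$, and measurable in $\omega$ for the completed $\sigma$-field. So $\int j\,d\nu$ is an infimum of continuous functions of $\nu$. The last assertion follows from the upper bound on $\Psi$.

(d) By (a) and (c) there is a maximiser in $\mathcal R$. Represent it as in (b). No value of the seed yields more than the maximum, and the average over seeds equals the maximum. So almost every seed yields an optimal control, which is admissible by (c). ∎
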